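\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\stol}{s_{\tt tol}}
\newcommand{\eps}{\varepsilon}

\title{The best possible accuracy of proximal points computed with inexact subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a $K$-Lipschitz convex function is known through an oracle that returns exact function values, and subgradients with error at most $\eps$. Given any bundle of past answers and a budget of $N$ further calls, we determine exactly how close to the proximal point a deterministic method can be sure to come, provided the dimension is large enough. The answer is the value of an explicit convex program. It is attained by a bundle method that is optimal after every history of answers, and whose stopping test computes the smallest valid error bound. From an empty bundle, with prox-parameter $r$ and dimension at least $2N+1$, the optimal error is $K/(r(1+\sqrt N))$ if $\eps=0$. If $0<\eps<K$, it exceeds $\eps/r$ by an amount asymptotic to $2(K^2-\eps^2)/(r\eps N)$. We also show that the tilt-correct method of Hare and Planiden can stop with an error of order $\sqrt{\eps K}/r$, contrary to the bound stated for it.
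\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f:\R^n\to\R$ be convex, and fix a prox-centre $z$ and a prox-parameter $r>0$. We are concerned with locating
$$x^*=\Prox_f^r(z):=\argmin_y\left\{f(y)+\frac r2\|y-z\|^2\right\}.$$
This point, introduced by Moreau \cite{moreau}, has to be approximated at every iteration of the proximal point algorithm \cite{rock} and of descendants such as the $\mathcal{VU}$-algorithm \cite{vu}. With derivative-free versions of those algorithms in mind, Hare and Planiden \cite{hp} studied the problem under an oracle that returns $f(x)$ exactly, together with a vector within distance $\eps$ of $\partial f(x)$. Their method builds a piecewise-linear model, and uses the exact values to \emph{tilt-correct} any plane that passes above $f$ at $z$.

Exact values say more than this. Every value in the bundle restricts the slope of every other plane, and together the values and slopes restrict the position of $x^*$. This suggests the following question. \emph{Given the bundle collected so far, and $N$ more oracle calls, exactly how accurately can the proximal point be found?} The case $N=0$ asks for the best possible stopping test; better stopping tests are called for in \cite[\S5.2]{hp}. The case of an empty bundle asks for the best possible method.

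We answer the question for every bundle and every $N$, for $K$-Lipschitz functions and deterministic methods in sufficiently high dimension. The optimal error is the maximum of a concave function over a set described by linear matrix inequalities, and the maximizer tells us where to call the oracle next (Theorem \ref{thm:main}). For an empty bundle, $0\le\eps<K$, $N\ge1$ and $n\ge2N+1$, the optimal error is $E_N/r$, where
\begin{equation}\label{eq:intro}
E_N=\max_{\eps<t_0<K}t_N,\qquad
\frac1{t_{k+1}^2}-\frac1{t_k^2}=\frac{(1-\eps/t_{k+1})^2}{K^2-t_0^2},\quad t_{k+1}>\eps.
\end{equation}
It follows that the number of calls needed for accuracy $(\eps+\delta)/r$ is
$$(1+o(1))\,\frac{2(K^2-\eps^2)}{\eps^2}\left[\frac\eps\delta-\ln\left(1+\frac\eps\delta\right)\right]
\qquad\text{as }\frac{\delta}{K-\eps}\to0.$$
Thus the cost grows like $\delta^{-2}$ while $\delta$ is large compared with $\eps$, and only like $\delta^{-1}$ afterwards. The error $E_N/r$ is also attained by a fixed-step method that ignores function values. Exact values are therefore of no help in the worst case, although on particular bundles they certify errors below $\eps/r$.

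\begin{rem}
It is stated in \cite[Corollary 4.5]{hp} that the tilt-correct method with tolerance $\stol$ stops within $\stol+\eps/r$ of $x^*$. That statement is incorrect, even for $n=1$. We show in Subsection \ref{ssec:tilt} that for small $\eps/K$ the true worst-case error at zero tolerance has order $\sqrt{\eps K}/r$. Our numbering of results in \cite{hp} follows the arXiv version.
\end{rem}

Section \ref{sec:prelim} defines the optimal error. Section \ref{sec:method} describes the proximal points that a bundle allows, states the algorithm, and compares it with earlier work. Section \ref{sec:conv} proves the matching upper and lower bounds and derives the rates. Two examples appear in Section \ref{sec:ex}, and Section \ref{sec:conc} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $P_V$ for the orthogonal projection onto a subspace $V$. The constants $K$ and $\eps$ are known and satisfy $0\le\eps<K$. Objective functions are convex and $K$-Lipschitz on $\R^n$, so all their subgradients have norm at most $K$.

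Replacing $f$ by $x\mapsto rf(z+x/r)$ preserves $K$ and $\eps$, turns the prox-centre into $0$ and the prox-parameter into $1$, and multiplies distances by $r$. \emph{From now on we take $z=0$ and $r=1$.} For general $r$, all errors and tolerances below are to be divided by $r$. The proximal point is then characterized by
\begin{equation}\label{eq:opt}
-x^*\in\partial f(x^*),
\end{equation}
and in particular $\|x^*\|\le K$.

\subsection{The Optimal Error}

When called at $x$, the oracle returns $f(x)$ and a vector $g$ with
\begin{equation}\label{eq:oracle}
\dist(g,\partial f(x))\le\eps.
\end{equation}
A \emph{bundle} is a finite, possibly empty, family $\D=\{(x_i,f_i,g_i):i\in I\}$ of such answers for some objective function. It may have been produced by any method. We set
$$V:=\spn\{x_i,g_i:i\in I\},$$
and let $\F(\D)$ be the set of convex $K$-Lipschitz functions $f$ such that $f(x_i)=f_i$ and $\dist(g_i,\partial f(x_i))\le\eps$ for all $i\in I$.

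An \emph{$N$-call method} is a deterministic rule that, knowing $\D$, calls the oracle at no more than $N$ adaptively chosen points and then outputs a point $\hat x$. The calls and the output may lie anywhere in $\R^n$, and no limit is placed on computation. The quantity we wish to find is
$$\Err_N(\D):=\inf_{N\text{-call methods}}\ \sup\|\hat x-x^*\|,$$
where the supremum is over all $f\in\F(\D)$ and all answers that satisfy \eqref{eq:oracle}.

\section{Replacing One Tilt with All Tilts}\label{sec:method}

\subsection{The admissible set and the contraction map}

Instead of selecting one corrected slope for each plane, we keep every slope that the data allow. A candidate proximal point is recorded by its projection $q$ onto $V$ and its distance $t$ from $V$. A candidate subgradient at $x_i$ is recorded in the same way, by $a_i$ and $b_i$.

We call $(q,t)\in V\times[0,\infty)$ \emph{admissible} if $\|q\|^2+t^2\le K^2$ and there exist $(a_i,b_i)\in V\times[0,\infty)$, $i\in I$, such that for all $i,j\in I$,
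\begin{gather}
\|a_i\|^2+b_i^2\le K^2,\qquad\|a_i-g_i\|^2+b_i^2\le\eps^2,\label{eq:A1}\\
f_i+a_i^\top(x_j-x_i)\le f_j,\label{eq:A2}\\
f_i+a_i^\top(q-x_i)-b_it\le f_j+q^\top x_j-\|q\|^2-t^2.\label{eq:A3}
\end{gather}
The tilt-correct step of \cite{hp} enforces \eqref{eq:A2} only for $x_j=z$. The term $b_it$ in \eqref{eq:A3} accounts for a tilt in a direction orthogonal to $V$, which no value in the bundle can detect. These conditions are not convex as written, but they become so after a change of variable.

\begin{lem}\label{lem:adm}
Let $\D$ be a bundle.
\begin{itemize}
\item[a)] If $f\in\F(\D)$, then $(P_Vx^*,\|x^*-P_Vx^*\|)$ is admissible.
\item[b)] The set $Q:=\{(q,\|q\|^2+t^2):(q,t)\text{ admissible}\}$ is nonempty, compact and convex. It is a projection of a set defined by linear matrix inequalities.
\end{itemize}
\end{lem}
\begin{proof}
a) Call the pair $(q,t)$, so that $\|q\|^2+t^2=\|x^*\|^2\le K^2$. Choose $s_i\in\partial f(x_i)$ with $\|s_i-g_i\|\le\eps$, and put $a_i=P_Vs_i$ and $b_i=\|s_i-a_i\|$. Since the $x_i$ and $g_i$ lie in $V$, conditions \eqref{eq:A1} and \eqref{eq:A2} hold. The Cauchy--Schwarz inequality, the subgradient inequality and \eqref{eq:opt} give
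$$f_i+a_i^\top(q-x_i)-b_it\le f_i+s_i^\top(x^*-x_i)\le f(x^*)\le f_j+x^{*\top}(x_j-x^*),$$
which is \eqref{eq:A3}.

b) The set is nonempty by (a). It is compact because the conditions are closed and all the variables are bounded. We claim that $(q,\sigma)\in V\times\R$ lies in $Q$ if and only if $\|q\|^2\le\sigma\le K^2$ and there are $a_i\in V$ and $\tau_i,\theta_i\in\R$ that satisfy \eqref{eq:A2} and, for all $i,j\in I$,
\begin{gather*}
\tau_i\le K^2,\qquad\tau_i-2a_i^\top g_i+\|g_i\|^2\le\eps^2,\\
f_i+\theta_i-a_i^\top x_i\le f_j+q^\top x_j-\sigma,\qquad
\begin{pmatrix}\sigma&\theta_i\\\theta_i&\tau_i\end{pmatrix}\succeq
\begin{pmatrix}q^\top q&a_i^\top q\\a_i^\top q&a_i^\top a_i\end{pmatrix}.
\end{gather*}
For necessity, take $\tau_i=\|a_i\|^2+b_i^2$ and $\theta_i=a_i^\top q-b_it$. For sufficiency, take $t=\sqrt{\sigma-\|q\|^2}$ and $b_i=\sqrt{\tau_i-\|a_i\|^2}$; the matrix inequality gives $\theta_i\ge a_i^\top q-b_it$, and \eqref{eq:A3} follows. By Schur complements, the matrix inequality and the constraint $\|q\|^2\le\sigma$ are linear matrix inequalities. The remaining constraints are linear.
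\end{proof}

Next we introduce the scalar map that will measure the progress made by one call. For $t,d\ge0$ and $h\in[0,1]$, let
$$\psi(h;t,d):=\sqrt{(1-h)^2t^2+h^2d^2}+h\eps,\qquad
\Phi_d(t):=\min_{h\in[0,1]}\psi(h;t,d).$$
Both functions are jointly continuous, and both are nondecreasing in $t$.

\begin{lem}\label{lem:phi}
If $t\le\eps$, then $\Phi_d(t)=t$, and the minimum is attained at $h(t,d):=0$. If $t>\eps$, put
$$\alpha=\sqrt{t^2+d^2-\eps^2},\qquad
\pi=\frac{t(t\alpha-d\eps)}{t^2+d^2},\qquad
t'=\frac{t(d\alpha+t\eps)}{t^2+d^2}.$$
Then the following hold.
\begin{itemize}
\item[a)] $\pi^2+t'^2=t^2=\alpha\pi+\eps t'$.
\item[b)] $\Phi_d(t)=t'$, and the unique minimizer is $h(t,d):=\pi/\alpha$.
\item[c)] If $d=0$, then $t'=\eps$ and $h(t,d)=1$. If $d>0$, then $\eps<t'<t$, $h(t,d)<1$, and
\begin{equation}\label{eq:rec}
\frac1{t'^2}-\frac1{t^2}=\frac{(1-\eps/t')^2}{d^2}.
\end{equation}
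\end{itemize}
\end{lem}
\begin{proof}
If $t\le\eps$, then $\psi(h;t,d)\ge(1-h)t+h\eps\ge t=\psi(0;t,d)$.

Let $t>\eps$. Since $t^2\alpha^2-d^2\eps^2=(t^2-\eps^2)(t^2+d^2)$, we have $\pi>0$. Expanding and using $\alpha^2+\eps^2=t^2+d^2$, we obtain (a), as well as
\begin{equation}\label{eq:two}
t'-\eps=\frac{d\pi}t,\qquad\alpha-\pi=\frac{dt'}t.
\end{equation}
In particular, $t'\ge\eps$ and $0<\pi/\alpha\le1$. By (a),
$$(1-h)^2t^2+h^2d^2=(\pi-h\alpha)^2+(t'-h\eps)^2.$$
Hence $\psi(h;t,d)\ge t'$ on $[0,1]$, with equality exactly when $h=\pi/\alpha$. This proves (b). Part (c) follows from \eqref{eq:two} and $\pi^2=t^2-t'^2>0$; to get \eqref{eq:rec}, square the first identity in \eqref{eq:two}.
\end{proof}

Let $\Phi_d^N$ be the $N$-fold composition of $\Phi_d$, with $\Phi_d^0$ the identity. Our candidate for the optimal error is
\begin{equation}\label{eq:W}
W_N(\D):=\max\left\{\Phi_{d(q,t)}^N(t):(q,t)\text{ admissible}\right\},
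\end{equation}
where $d(q,t):=\sqrt{K^2-\|q\|^2-t^2}$. In particular, $W_0(\D)$ is the largest admissible $t$. We show in Lemma \ref{lem:saddle} that the square of the objective is concave on $Q$, so that \eqref{eq:W} is a convex program. It is posed entirely within $V$, and is unchanged if $\R^n$ is embedded in a larger space.

\subsection{The algorithm}

\noindent\textbf{Algorithm:}
\begin{itemize}
\item[Step 0:] \emph{Initialization.} Take a bundle $\D$ (possibly empty), a budget $N\ge0$ and a tolerance $\stol\ge0$.
\item[Step 1:] \emph{Stopping Test.} Find an admissible pair $(q,t)$ with $t=W_0(\D)$. If $N=0$ or $t\le\eps+\stol$, output $q$ with the error bound $t$, and stop.
\item[Step 2:] \emph{Planning.} Find a maximizer $(\bar q,\bar t)$ in \eqref{eq:W}. If there are several, take one with the largest $\bar t$. Set $\bar d=d(\bar q,\bar t)$.
\item[Step 3:] \emph{Oracle Call.} Call the oracle at $(1-h(\bar t,\bar d))\,\bar q$.
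\item[Step 4:] \emph{Update and Loop.} Add the answer to $\D$, decrease $N$ by one, and return to Step 1.
\end{itemize}

We also use a \emph{fixed-step variant}, which performs Step 2 only once. It sets $m_0=\bar q$ and $\bar t_0=\bar t$, and for $k=0,\ldots,N-1$ computes
\begin{equation}\label{eq:fixed}
\begin{aligned}
\bar h_k&=h(\bar t_k,\bar d),&\qquad\bar t_{k+1}&=\Phi_{\bar d}(\bar t_k),\\
y_k&=(1-\bar h_k)m_k,&m_{k+1}&=y_k-\bar h_k\,g(y_k),
\end{aligned}
\end{equation}
where $g(y_k)$ is the vector returned by the oracle at $y_k$. The output is $m_N$. This variant stores one vector and uses none of the new function values.

\subsection{Relation to other optimal and inexact methods}

Bundle methods with inexact oracles have a long history; see \cite{hss,kiwiel} and the discussion in \cite[\S3.3]{hp}. Subgradient methods with bounded deterministic errors are analyzed in \cite{nb}, and \cite{kmjb} converts any exact-oracle method into an inexact-oracle one at the price of an additive error. These works give upper bounds, and do not identify the optimal error.

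For exact oracles, several optimal errors are known precisely. Drori and Teboulle \cite{klm} found the optimal objective gap for Lipschitz convex minimization, along with a cutting-plane method that solves a planning problem at each iteration. For smooth strongly convex functions, the optimal distance to the minimizer is found in \cite{dt,item}. For nonsmooth strongly convex functions, sharp constants for the objective gap of the projected subgradient method appear in \cite{zzx}. The requirement that a method be optimal after every history is due to Grimmer, Shu and Wang \cite{gsw}, who call it \emph{subgame perfection}. Grimmer and Wang \cite{gw} proved that the method of \cite{klm} has this property, by extending the observed bundle to a hard piecewise-linear function. Our lower bound follows the same plan. The oracles in \cite{gsw,gw} are exact, and the error is an objective gap.

The closest work with inexact subgradients is that of G\"osgens and Van Parys \cite{gv}. They bound the objective gap in Lipschitz convex minimization when the sum of the squared errors is limited. Their lower bound applies to methods that satisfy a cone condition, and matches their upper bound to within a factor $1+O(\log N/N)$. Here the two bounds are equal, they hold from every bundle, and the lower bound covers all deterministic methods, including those that take finite differences of the exact values. We know of no earlier published subgame perfect method for an inexact oracle, and we have not found the value \eqref{eq:intro} in the literature even for $\eps=0$.

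Some of our tools are standard. Interpolation by maxima of affine functions, and the lifting of inner products in Lemma \ref{lem:adm}, are as in performance estimation \cite{thg}. Returning the centre of the smallest ball that contains all possible solutions is the central algorithm of information-based complexity \cite{tww}. Choosing the hard directions in response to the calls goes back to \cite{ny}. Finally, \eqref{eq:fixed} averages subgradients in the manner of \cite{bach,gl}, but with different weights and with the call made at $(1-\bar h_k)m_k$ rather than at $m_k$.

\section{Convergence and Optimality}\label{sec:conv}

Our goal is to prove that $\Err_N(\D)=W_N(\D)$ in high dimension. We start with the upper bound, and with the effect of a single call.

\begin{lem}\label{lem:step}
Let $m\in\R^n$ and $h\in[0,1]$, and let $g$ be returned by the oracle at $y=(1-h)m$. Then
$$\|y-hg-x^*\|\le\psi\left(h;\|m-x^*\|,\sqrt{K^2-\|x^*\|^2}\right).$$
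\end{lem}
\begin{proof}
Choose $s\in\partial f(y)$ with $\|s-g\|\le\eps$. We have
\begin{align*}
y-hs-x^*&=(1-h)(m-x^*)-h(s+x^*),\\
\|s+x^*\|^2&=\|s\|^2-\|x^*\|^2+2(s+x^*)^\top x^*.
\end{align*}
Since $(1-h)(m-x^*)-hx^*=y-x^*$, it follows that
\begin{align*}
\|y-hs-x^*\|^2={}&(1-h)^2\|m-x^*\|^2+h^2\left(\|s\|^2-\|x^*\|^2\right)\\
&-2h(s+x^*)^\top(y-x^*).
\end{align*}
By \eqref{eq:opt} and the monotonicity of $\partial f$, we have $(s+x^*)^\top(y-x^*)\ge0$. Now use $\|s\|\le K$, take square roots, and add $h\|s-g\|\le h\eps$.
\end{proof}

For $\mathbf h=(h_0,\ldots,h_{N-1})\in[0,1]^N$, define $\rho(\mathbf h;t,d):=\rho_N$, where
$$\rho_0=t,\qquad\rho_{k+1}=\psi(h_k;\rho_k,d).$$
Because $\psi$ is nondecreasing in $t$, we have $\min_{\mathbf h}\rho(\mathbf h;t,d)=\Phi_d^N(t)$. The best starting point and the best weights depend on $x^*$, which is unknown. The next lemma shows that those chosen for the worst admissible pair are good enough for all the others.

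\begin{lem}\label{lem:saddle}
The square of the objective in \eqref{eq:W} is a concave function of $(q,\sigma)\in Q$, where $\sigma=\|q\|^2+t^2$. Moreover, let $(\bar q,\bar t)$ be chosen as in Step 2 and let $\bar{\mathbf h}$ be given by \eqref{eq:fixed}. Then every admissible pair $(q,t)$ satisfies
\begin{equation}\label{eq:saddle}
\rho\left(\bar{\mathbf h};\sqrt{\|q-\bar q\|^2+t^2},\,d(q,t)\right)\le W_N(\D).
\end{equation}
\end{lem}
\begin{proof}
Write $W=W_N(\D)$ and $\Omega=\{m\in V:\|m\|\le K\}\times[0,1]^N$. For $\omega=(m,\mathbf h)\in\Omega$ and $\xi=(q,\sigma)\in Q$, define the continuous function
$$G(\omega,\xi):=\rho\left(\mathbf h;\sqrt{\sigma-2m^\top q+\|m\|^2},\sqrt{K^2-\sigma}\right)^2.$$
Here $\rho_0^2=\|q-m\|^2+t^2$ and $d^2=K^2-\sigma$ are affine in $\xi$. If $\rho_k^2$ is concave in $\xi$, then so is $U=(1-h_k)^2\rho_k^2+h_k^2d^2$, and hence so is
$$\rho_{k+1}^2=U+2h_k\eps\sqrt U+h_k^2\eps^2.$$
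Thus $G(\omega,\cdot)$ is concave. Its minimum over $\omega\in\Omega$ is $\Phi_{d(q,t)}^N(t)^2$, which is therefore concave as well.

Let $\bar\xi\in Q$ correspond to $(\bar q,\bar t)$. The point $\bar\omega=(\bar q,\bar{\mathbf h})$ minimizes $G(\cdot,\bar\xi)$, with value $W^2$. We claim that \eqref{eq:saddle} holds whenever this minimizer is unique. Fix $\xi\in Q$. For $\lambda\in(0,1)$, put $\xi_\lambda=(1-\lambda)\bar\xi+\lambda\xi\in Q$ and let $\omega_\lambda$ minimize $G(\cdot,\xi_\lambda)$. Then
\begin{align*}
W^2\ge G(\omega_\lambda,\xi_\lambda)&\ge(1-\lambda)G(\omega_\lambda,\bar\xi)+\lambda G(\omega_\lambda,\xi)\\
&\ge(1-\lambda)W^2+\lambda G(\omega_\lambda,\xi),
\end{align*}
so $G(\omega_\lambda,\xi)\le W^2$. Any cluster point $\omega$ of $\omega_\lambda$ as $\lambda\to0$ satisfies $G(\omega,\bar\xi)\le W^2$, and so equals $\bar\omega$. Hence $G(\bar\omega,\xi)\le W^2$, as claimed. There are now four cases.

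\emph{Case 1: $N=0$.} Here $G(m,\bar\xi)=\|m-\bar q\|^2+\bar t^{\,2}$ has a unique minimizer.

\emph{Case 2: $N\ge1$ and $W_0(\D)\le\eps$.} By Lemma \ref{lem:phi}, the objective in \eqref{eq:W} is $t$, and $\bar{\mathbf h}=0$. So \eqref{eq:saddle} is the inequality proved in Case 1.

\emph{Case 3: $N\ge1$, $W_0(\D)>\eps$, and $\sigma=K^2$ throughout $Q$.} Now $d=0$ for every admissible pair, and the objective is $\min\{t,\eps\}$. Thus $W=\eps$, and the rule in Step 2 gives $\bar t>\eps$. Then $\bar{\mathbf h}=(1,0,\ldots,0)$, and the left side of \eqref{eq:saddle} equals $\eps$.

\emph{Case 4: $N\ge1$, $W_0(\D)>\eps$, and $\sigma<K^2$ somewhere in $Q$.} Moving slightly from a point of $Q$ with $t>\eps$ towards one with $\sigma<K^2$, we find an admissible pair with $t>\eps$ and $d>0$. By Lemma \ref{lem:phi}, $W>\eps$. Consequently $\bar d>0$, and $\bar t_k>\eps$ for all $k$. The map $\Phi_{\bar d}$ is strictly increasing on $(\eps,\infty)$: if $\eps<u<v$ and $h=h(v,\bar d)$, then $h<1$ and
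$$\Phi_{\bar d}(u)\le\psi(h;u,\bar d)<\psi(h;v,\bar d)=\Phi_{\bar d}(v).$$
Let $(m,\mathbf h)$ minimize $G(\cdot,\bar\xi)$, with associated sequence $\rho_k$. Then $\rho_k\ge\bar t_k$ for all $k$, and a strict inequality at any $k$ would give $\rho_N\ge\Phi_{\bar d}^{N-k}(\rho_k)>\bar t_N=W$. So $\rho_k=\bar t_k$ for all $k$. Equality at $k=0$ gives $m=\bar q$, and Lemma \ref{lem:phi}(b) then gives $\mathbf h=\bar{\mathbf h}$. The minimizer is unique.
\end{proof}

\begin{cor}\label{cor:upper}
In any dimension, and for every $f\in\F(\D)$, the fixed-step variant satisfies $\|m_N-x^*\|\le W_N(\D)$. In particular, the point $q$ found in Step 1 satisfies $\|q-x^*\|\le W_0(\D)$.
\end{cor}
\begin{proof}
Let $(q',t')$ be the admissible pair given by Lemma \ref{lem:adm}(a). Then $\|m_0-x^*\|^2=\|q'-\bar q\|^2+t'^2$ and $K^2-\|x^*\|^2=d(q',t')^2$. Apply Lemma \ref{lem:step} $N$ times, and then \eqref{eq:saddle}. The last statement is the case $N=0$.
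\end{proof}

We turn to the lower bound. The idea is to hide the proximal point behind $N$ new planes, arranged so that each call reveals only one new direction. The oracle spends its error on concealing the part of each slope that points into the directions not yet revealed.

\begin{lem}\label{lem:lower}
If $n\ge\dim V+2N+1$, then $\Err_N(\D)\ge W_N(\D)$.
\end{lem}
\begin{proof}
Let $(q,t)$ attain the maximum in \eqref{eq:W}, with $(a_i,b_i)$ as in \eqref{eq:A1}--\eqref{eq:A3}. Put $d=d(q,t)$ and $t_k=\Phi_d^k(t)$. We may assume that $t_N=W_N(\D)>0$, so that all $t_k$ are positive. For $k=1,\ldots,N$, if $t_{k-1}>\eps$, let $\alpha_k$ and $\pi_k$ be the numbers given by Lemma \ref{lem:phi} for $(t_{k-1},d)$, and let $\beta_k=\eps$. Otherwise, let $\alpha_k=\pi_k=0$ and $\beta_k=t_{k-1}$. In both cases $0\le\beta_k\le\eps$, and
\begin{equation}\label{eq:scalars}
\pi_k^2+t_k^2=t_{k-1}^2=\alpha_k\pi_k+\beta_kt_k,\qquad\alpha_k^2+\beta_k^2\le t_{k-1}^2+d^2.
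\end{equation}

\emph{The function.} Let $e_1,\ldots,e_{N+1}$ be any orthonormal vectors orthogonal to $V$. For $k=0,\ldots,N$, define
$$q_k=q+\sum_{j=1}^k\pi_je_j,\qquad p=q_N+t_Ne_{N+1},\qquad u_k=\frac{p-q_k}{t_k}.$$
By \eqref{eq:scalars}, $u_k$ is a unit vector in $\spn\{e_{k+1},\ldots,e_{N+1}\}$, and
$$\|p\|^2=\|q_k\|^2+t_k^2=K^2-d^2.$$
Set $v_{N+1}=p$ and
$$v_k=q_{k-1}+\alpha_ke_k+\beta_ku_k,\qquad k=1,\ldots,N.$$
This sum is orthogonal, as is $p=q_{k-1}+\pi_ke_k+t_ku_k$. Therefore \eqref{eq:scalars} gives $\|v_k\|\le K$ and $v_k^\top p=\|p\|^2$ for all $k$.

Choose a number $\varphi$ that lies between the largest left side and the smallest right side of \eqref{eq:A3}, taking $\varphi=0$ if $I$ is empty. Let $f$ be the maximum of the affine functions
\begin{align*}
\ell_i(x)&=f_i+(a_i-b_iu_0)^\top(x-x_i),&&i\in I,\\
\lambda_k(x)&=\varphi+\|p\|^2-v_k^\top x,&&k=1,\ldots,N+1.
\end{align*}
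All the slopes have norm at most $K$. For $j\in I$, we have $\ell_i(x_j)\le f_j=\ell_j(x_j)$ by \eqref{eq:A2}, and $\lambda_k(x_j)=\varphi+\|p\|^2-q^\top x_j\le f_j$ by the choice of $\varphi$. So $f(x_j)=f_j$ and $a_j-b_ju_0\in\partial f(x_j)$. This vector is within $\eps$ of $g_j$ by \eqref{eq:A1}, and hence $f\in\F(\D)$. Also,
$$\ell_i(p)=f_i+a_i^\top(q-x_i)-b_it\le\varphi=\lambda_k(p)\quad\text{for all }i\text{ and }k.$$
Thus $\lambda_{N+1}$ is active at $p$, so $-p\in\partial f(p)$ and $x^*=p$.

\emph{The answers.} Fix an $N$-call method; we may assume it uses all its calls. When it makes its $k$th call, at $w_k$, choose a unit vector $e_k$ orthogonal to $V$, to $w_1,\ldots,w_k$ and to $e_1,\ldots,e_{k-1}$. All of $e_k,\ldots,e_{N+1}$ will be orthogonal to $w_k$. The value of every affine piece at $w_k$ is therefore already determined, whatever the later choices may be, and we return the exact value $f(w_k)$.

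For $j\ge k$ we have $v_j-q_{k-1}\in\spn\{e_k,\ldots,e_{N+1}\}$, so $\lambda_j(w_k)=\lambda_k(w_k)$. Hence the maximum at $w_k$ is attained by some $\ell_i$, or by some $\lambda_j$ with $j\le k$. In the first case return $a_i$, and in the second return $-(q_{j-1}+\alpha_je_j)$. These vectors do not involve $e_{k+1},\ldots,e_{N+1}$. They differ from the slope of an active piece by $b_i\le\eps$ and $\beta_j\le\eps$ respectively, so \eqref{eq:oracle} holds.

Once the method has output $\hat x$, choose a unit vector $e_{N+1}$ orthogonal to $V$, to $w_1,\ldots,w_N$ and to $e_1,\ldots,e_N$, with its sign such that $e_{N+1}^\top\hat x\le0$. The assumption on $n$ makes all these choices possible. Every answer given is valid for the resulting $f$, and
$$\|\hat x-x^*\|\ge e_{N+1}^\top(p-\hat x)\ge t_N.\qedhere$$
\end{proof}

The two bounds combine to give the main result.

\begin{thm}\label{thm:main}
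Let $\D$ be any bundle and let $N\ge0$.
\begin{itemize}
\item[a)] If $n\ge\dim V+2N+1$, then $\Err_N(\D)=W_N(\D)$.
\item[b)] In any dimension, if Steps 2--4 turn $\D$ into $\D'$, then $W_{N-1}(\D')\le W_N(\D)$. The output of the algorithm is within $\max\{W_N(\D),\eps+\stol\}$ of $x^*$, and within $W_N(\D)$ of $x^*$ if $\stol=0$.
\item[c)] Suppose that the algorithm starts from the empty bundle with $\stol=0$ and $n\ge2N+1$. Then, at every stage of every run, no deterministic continuation with the remaining calls has a smaller worst-case error.
\end{itemize}
\end{thm}
\begin{proof}
a) Combine Corollary \ref{cor:upper} and Lemma \ref{lem:lower}.

b) Embedding $\R^n$ in a larger space changes neither side of the first inequality, so in proving it we may assume that Lemma \ref{lem:lower} applies to $\D'$. The call in Step 3 is the first call of the fixed-step variant. Completing that variant is an $(N-1)$-call method whose error on $\F(\D')\subseteq\F(\D)$ is at most $W_N(\D)$. Hence
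$$W_{N-1}(\D')\le\Err_{N-1}(\D')\le W_N(\D).$$
Suppose the algorithm stops with bundle $\D''$ and $M$ calls left. Its error is at most $W_0(\D'')$, by Corollary \ref{cor:upper}. If $M=0$ or $W_0(\D'')\le\eps$, then $W_0(\D'')=W_M(\D'')\le W_N(\D)$. Otherwise $\stol>0$ and $W_0(\D'')\le\eps+\stol$.

c) Each call is made at a point of the current $V$, so $\dim V\le k$ after $k$ calls. As $k+2(N-k)+1\le n$, parts (a) and (b) apply at every stage.
\end{proof}

With $N=0$, the theorem shows that the stopping test cannot be sharpened. Whenever $V\ne\R^n$, Step 1 finds the centre and radius of the smallest ball that contains the proximal points of all functions in $\F(\D)$.

We now specialize to the empty bundle, and write $E_N:=W_N(\emptyset)$.

\begin{cor}\label{cor:empty}
For $n\ge2N+1$, the optimal error from the empty bundle is
$$E_N=\max_{0\le t\le K}\Phi^N_{\sqrt{K^2-t^2}}(t),$$
and it is attained without using function values. We have $E_N>\eps$ for all $N$, formula \eqref{eq:intro} holds for $N\ge1$, and $E_1=(K+\eps)/2$. If $\eps=0$, then
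$$E_N=\frac K{1+\sqrt N},\qquad\text{with weights }\bar h_k=\frac1{\sqrt N+k+1}.$$
\end{cor}
\begin{proof}
Here $V=\{0\}$, and the admissible pairs are $(0,t)$ with $0\le t\le K$. The first sentence follows from Theorem \ref{thm:main} and Corollary \ref{cor:upper}, and clearly $E_0=K$. Let $N\ge1$. By Lemma \ref{lem:phi}, the objective exceeds $\eps$ exactly when $\eps<t<K$, and \eqref{eq:rec} then gives \eqref{eq:intro}.

For $N=1$ and $t=K\sin\theta>\eps$, the objective is
$$\tfrac12\left(\eps+\sqrt{K^2-\eps^2}\,\sin2\theta-\eps\cos2\theta\right).$$
Its maximum is $(K+\eps)/2$, attained at $t^2=K(K+\eps)/2$.

If $\eps=0$, then \eqref{eq:rec} gives $\Phi_d^k(t)^{-2}=t^{-2}+kd^{-2}$. Subject to $t^2+d^2=K^2$, the minimum of $t^{-2}+Nd^{-2}$ is $(1+\sqrt N)^2/K^2$, attained when $d^2=\sqrt N\,t^2$. Finally, $\bar h_k=(1+\bar d^{\,2}/\bar t_k^{\,2})^{-1}=(1+\sqrt N+k)^{-1}$.
\end{proof}

\begin{rem}
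The oracle in \cite{hp} satisfies \eqref{eq:oracle} with strict inequality. Since $E_N$ is continuous in $\eps$, it is the optimal error for that oracle too. Also, Lemma \ref{lem:step} uses only monotonicity and the bound $K$. Hence $E_N$ is also the optimal error for evaluating the resolvent of a maximal monotone operator whose values have norm at most $K$ and are observed with error at most $\eps$.
\end{rem}

Our last result converts the recursion into a count of oracle calls. For $t>\eps$, let
$$J(t):=\int_t^\infty\frac{2\,ds}{s(s-\eps)^2}.$$
Thus $J(\eps+\delta)=\frac2{\eps^2}\left[\frac\eps\delta-\ln\left(1+\frac\eps\delta\right)\right]$ if $\eps>0$, and $J(\delta)=\delta^{-2}$ if $\eps=0$.

\begin{thm}\label{thm:rate}
Let $0<\delta<K-\eps$, and let $N(\delta)$ be the least $N$ with $E_N\le\eps+\delta$. Put $\kappa=\sqrt{\delta/(K-\eps)}$ and $L=(K^2-\eps^2)J(\eps+\delta)$. Then $L\ge\kappa^{-2}$ and
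$$(1-\kappa)^2L\le N(\delta)\le L+1+4\ln(1/\kappa).$$
In particular, $N(\delta)/L\to1$ as $\kappa\to0$, uniformly in $K$ and $\eps$. For fixed $0<\eps<K$,
$$E_N=\eps+(1+o(1))\frac{2(K^2-\eps^2)}{\eps N}\qquad\text{as }N\to\infty.$$
\end{thm}
\begin{proof}
Fix $t_0\in(\eps,K)$. Put $d^2=K^2-t_0^2$, $t_k=\Phi_d^k(t_0)$ and $\gamma_k=(1-\eps/t_k)^2$. We have
$$J(t_k)-J(t_{k-1})=\int_{t_k}^{t_{k-1}}\left(1-\frac\eps s\right)^{-2}\frac{2\,ds}{s^3},
\qquad\int_{t_k}^{t_{k-1}}\frac{2\,ds}{s^3}=\frac{\gamma_k}{d^2},$$
the second identity being \eqref{eq:rec}. Consequently,
$$1+\ln\frac{\gamma_k}{\gamma_{k-1}}\le\frac{\gamma_k}{\gamma_{k-1}}\le d^2\left(J(t_k)-J(t_{k-1})\right)\le1.$$
Summing over $k$, and using $t_N\le t_0$, we obtain
\begin{equation}\label{eq:sum}
N-2\ln\frac{t_0-\eps}{t_N-\eps}\le d^2\left(J(t_N)-J(t_0)\right)\le N.
\end{equation}

If $N\ge1$ and $E_N>\eps+\delta$, then $t_N>\eps+\delta$ for some $t_0\in(\eps,K)$. The first inequality in \eqref{eq:sum} then gives $N\le L+4\ln(1/\kappa)$. This proves the upper bound on $N(\delta)$.

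For the lower bound, take $N=N(\delta)$ and $t_0=\eps+\kappa(K-\eps)=\eps+\delta/\kappa$. Then $t_N\le\eps+\delta$ and $d^2\ge(1-\kappa)(K^2-\eps^2)$. The substitution $s=\eps+w\delta$ gives
\begin{equation}\label{eq:Jscale}
\delta J(\eps+\delta)=\int_1^\infty\frac{2\,dw}{w^2(\eps+w\delta)},
\end{equation}
which decreases with $\delta$. So $J(t_0)\le\kappa J(\eps+\delta)$, and the second inequality in \eqref{eq:sum} gives $N\ge(1-\kappa)^2L$.

Using $\eps+w\delta\le wK$ in \eqref{eq:Jscale}, we find $L\ge(K^2-\eps^2)/(K\delta)\ge\kappa^{-2}$, and the uniform limit follows. For fixed $\eps>0$, we have $L\sim2(K^2-\eps^2)/(\eps\delta)$ as $\delta\to0$. Since $E_N$ is nonincreasing, $E_N\le\eps+\delta$ holds exactly when $N\ge N(\delta)$, which gives the last statement.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The accuracy of the tilt-correct method}\label{ssec:tilt}

The method of \cite{hp} starts at $x_0=0$. Its model $\phi_k$ is a maximum of tilt-corrected planes and, for $k\ge1$, of an aggregate plane that supports $\phi_{k-1}$ at $x_k$. It takes $x_{k+1}$ to be the proximal point of $\phi_k$, and stops when $f(x_{k+1})-\phi_k(x_{k+1})\le\stol^2$. With the correction defined in \cite[\S3.1]{hp}, each corrected slope remains within $\eps$ of $\partial f(x_i)$ \cite[Lemma 3.1]{hp}.

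\begin{prop}\label{prop:tilt}
When the tilt-correct method stops, its error is at most
$$\sqrt{\stol^2+\eps(2K+\eps)}.$$
Conversely, for each $\eta\in(0,\eps)$ there is a convex $K$-Lipschitz function on $\R$, and an oracle with errors at most $\eta$, for which the method stops in its first iteration with error at least $\sqrt{\eta K}-\eta$, whatever the value of $\stol$.
\end{prop}
\begin{proof}
All slopes of the model have norm at most $K+\eps$, and hence so do all iterates. The plane generated at $x_i$ therefore exceeds $f$ at $x^*$ by at most $\eps\|x^*-x_i\|\le\eps(2K+\eps)$. By induction the aggregate planes satisfy the same bound, so $\phi_k(x^*)\le f(x^*)+\eps(2K+\eps)$. Adding the subgradient inequalities for $-x_{k+1}\in\partial\phi_k(x_{k+1})$ and $-x^*\in\partial f(x^*)$ gives
$$\|x_{k+1}-x^*\|^2\le\left[f(x_{k+1})-\phi_k(x_{k+1})\right]+\left[\phi_k(x^*)-f(x^*)\right],$$
which proves the first statement.

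For the second, let $c>0$ solve $K=\eta(c^2+c+1)$, put $p=\eta c^2$, and define
$$f(x)=\max\{-Kx,\ -Kp-p(x-p)\}.$$
Then $\partial f(p)=[-K,-p]$, so $x^*=p$. At $0$ the value is $0$ and the derivative is $-K$. Let the oracle return $g_0=-K+\eta=-\eta c(c+1)$. The model is $\phi_0(x)=g_0x$, so $x_1=\eta c(c+1)=p+\eta c$, and
$$f(x_1)=-p(K+\eta c)=-\eta^2c^2(c+1)^2=\phi_0(x_1).$$
The method stops with error $\eta c$. As $(c+1)^2\ge K/\eta$, this is at least $\sqrt{\eta K}-\eta$.
\end{proof}

For instance, take $f(x)=\max\{-91x,-81x-810\}$ and $g_0=-90$. The subgradient error is $1$, but the method returns $90$ while $x^*=81$. The gap in the argument of \cite{hp} is at inequality (3.5) of that paper, where the allowance $\eps\|x-x_i\|$, which is valid for the $i$th plane, is applied to the maximum of all the planes.

Tilting more planes into consistency would not repair the method. Suppose the answer at $x_1$ is exact, so that $g_1=-p$. Then both answers are exact for the convex function $\max\{g_0x,\ f(x_1)+g_1(x-x_1)\}$, whose proximal point is $x_1$. The data contain no inconsistency to correct. A valid test has to allow for the errors that could be present, as Step 1 does.

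\subsection{A bundle on which function values help}

Let $n\ge2$, let $e$ be a unit vector, and let $0<c\le\eps$. Consider the bundle
$$(x_0,f_0,g_0)=(0,0,ce),\qquad(x_1,f_1,g_1)=(e,0,0),$$
which can arise from $f\equiv0$. The plane at the prox-centre passes above $f$ at $x_1$. Condition \eqref{eq:A2} forces $a_0^\top e\le0$, and \eqref{eq:A1} then gives $\|a_0\|^2+b_0^2\le\eps^2-c^2$. By \eqref{eq:A3} with $i=j=0$,
$$\|q\|^2+t^2\le b_0t-a_0^\top q\le\sqrt{\eps^2-c^2}\,\sqrt{\|q\|^2+t^2}.$$
So $t\le\sqrt{\eps^2-c^2}$, and equality is attained with $q=a_0=a_1=0$ and $b_0=b_1=t$. Therefore
$$W_N(\D)=\sqrt{\eps^2-c^2}\qquad\text{for every }N.$$
A large visible error is thus informative, because it leaves less room for an error orthogonal to $V$. When $c=\eps$, the two answers determine $x^*$ exactly.

Now discard the function values, and let $u$ be a unit vector orthogonal to $e$. The two linear functions with slopes $\frac c2e\pm\sqrt{\eps^2-c^2/4}\,u$ are both consistent with $g_0$ and $g_1$. No error bound below $\sqrt{\eps^2-c^2/4}$ can be certified from the slopes alone.

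\section{Conclusion}\label{sec:conc}

We have determined the smallest error with which a deterministic method can locate a proximal point from exact values and inexact subgradients, starting from any bundle and with any budget of calls. The same convex program gives this error, the next point to call and, when no calls remain, the sharpest stopping test. From an empty bundle in high dimension, the level $\eps/r$ cannot be guaranteed with any finite budget, but for $\eps>0$ it is approached at the rate $1/N$.

The upper bounds hold in every dimension, whereas the lower bound needs $n\ge\dim V+2N+1$. Some such condition is necessary, since in fixed dimension exact values alone eventually locate $x^*$ to any accuracy; see \cite{kerger} on the cost of optimizing with values only. We do not know the smallest dimension in which $W_N(\D)$ is exact, and we have not treated randomized methods.

On the practical side, Step 2 is more expensive than the quadratic program of a standard bundle method, and it requires $K$ and $\eps$. The fixed-step variant keeps the worst-case guarantee at negligible cost per call, but gains nothing from favourable answers. We have not tested either version numerically. It would be useful to know how much of the gain survives when only a few bundle elements are kept.

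\end{document}
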